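\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\fair}{\mathrm{Fair}}
\newcommand{\fknap}{\textsc{Fair Knapsack}}
\newcommand{\csel}{\textsc{Convex Selection}}
\newcommand{\problemdef}[3]{\begin{center}\begin{minipage}{0.93\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}\end{center}}

\title{Fair Knapsack with Few Voters:\\ A Nearly Tight Lower Bound under the Satisfiability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
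\maketitle

\begin{abstract}
In the fair knapsack problem, $n$ voters assign utilities to items with costs, and we seek an affordable set of items of maximum Nash welfare. Fluschnik, Skowron, Triphaus, and Wilker showed that the problem is fixed-parameter tractable in $n$ and the number $d$ of utility values. Their algorithm is doubly exponential in~$n$. We determine how far it can be improved. Assuming the Satisfiability Hypothesis, we exclude time $2^{O((nd)^{1-\gamma})}\poly(|I|)$ for every $\gamma>0$, where $|I|$ is the input length. This holds even for unit costs, unary utilities, and single-peaked preferences. We then show that the bound is nearly attained: a deterministic algorithm solves the problem, with arbitrary costs, in time $2^{nd\polylog(nd)}\poly(|I|)$. The same algorithm computes Proportional Approval Voting with costs in time $2^{n\polylog n}\poly(|I|)$.
\end{abstract}

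\section{Introduction}

Suppose that a group of voters has a common budget and must decide which items to buy. Every purchased item is available to everyone, but the voters disagree about how useful the items are. Fluschnik et al.~\cite{FSTW} proposed to buy a \emph{fair knapsack}, that is, an affordable set that maximizes the Nash welfare. The model covers participatory budgeting and, for unit costs, committee elections.

Finding a fair knapsack is hard. Even with unary utilities it is W[1]-hard in the number $n$ of voters, and it stays NP-hard on single-peaked profiles. Fluschnik et al.\ give two exact algorithms for small electorates. The first is a dynamic program that takes time $|I|^{O(n)}$ for unary utilities. The second applies when the utilities come from a scale with $d$ values. It solves an integer program with one variable for each of the $d^n$ ways to rate an item, so its running time is doubly exponential in~$n$.

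We ask how much faster these algorithms can be made. Our results are the following.
\begin{enumerate}
\item[(1)] Under the Satisfiability Hypothesis (SH, see Section~\ref{sec:model}), the exponent of any fixed-parameter algorithm must be almost the \emph{product} $nd$. This is so for every polynomial relation between $d$ and $n$, even on single-peaked profiles with unit costs. Under the same hypothesis, the exponent of the dynamic program cannot be lowered to $n^{1-\gamma}$, even at the price of a factor $2^{\poly(n)}$.
\item[(2)] The first of these bounds cannot be raised substantially. We compute a fair knapsack in time $2^{nd\polylog(nd)}\poly(|I|)$, with no restriction on the costs or on the profile.
\item[(3)] With approval ballots and arbitrary costs, every concave Thiele rule can be computed in time $2^{n\polylog n}\poly(|I|)$. This includes Proportional Approval Voting (PAV).
\end{enumerate}

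Table~\ref{tab:results} compares these bounds with earlier ones. The reduction behind (1) is short, and most of our work goes into showing that it is nearly tight. Together, (1) and (2) say that under SH neither equal costs nor single-peakedness make the problem much easier in terms of $n$ and~$d$.

\begin{table}[t]
\centering
\caption{Running times for \fknap, up to polynomial factors. The last column assumes SH and holds for every $\gamma>0$, already for single-peaked profiles, unit costs, and unary utilities.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}\toprule
Setting & Known & Theorem~\ref{thm:upper} & Excluded by Theorem~\ref{thm:lower}\\ \midrule
$d$ values, any costs & $2^{\tO(d^n)}$ \cite{FSTW} & $2^{\tO(nd)}$ & $2^{O((nd)^{1-\gamma})}$\\
$d$ values, unit costs & $2^{\tO((nd)^2)}$ via \cite{DLRV} & $2^{\tO(nd)}$ & $2^{O((nd)^{1-\gamma})}$\\
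unary utilities & $|I|^{O(n)}$ \cite{FSTW} & & $2^{\poly(n)}|I|^{O(n^{1-\gamma})}$\\ \bottomrule
\end{tabular}
\end{table}

\section{The Model}\label{sec:model}

We write $[k]=\{1,\dots,k\}$ and $\tO(f)=O(f\polylog f)$. Logarithms written $\log$ are binary.

There are $n$ voters and a set $A=[m]$ of items. Item $a$ has a cost $c(a)$, and voter $i$ assigns it a utility $u_i(a)$. These numbers are nonnegative integers, and we extend them additively to sets. A \emph{knapsack} is a set $S\subseteq A$ whose cost is at most the budget $B$. Its Nash welfare is $u_\fair(S)=\prod_{i=1}^n(1+u_i(S))$.

\problemdef{Fair Knapsack}{Utilities $u_1,\dots,u_n$, costs $c$, and a budget $B$.}{Find a knapsack of maximum Nash welfare.}

By $d$ we denote the number of different values among all the $u_i(a)$. A profile is \emph{single-peaked} if the items can be ordered so that each $u_i$ first weakly increases and then weakly decreases.

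\begin{example}
Let twenty voters rate the items on a five-point scale. There are $5^{20}$ ways to rate an item, and the program of~\cite{FSTW} has a variable for each. The welfare of a knapsack, however, depends on only $nd=100$ numbers: for each voter and each grade, the number of selected items to which that voter gave that grade. The difficulty is that not every list of such counts can be realized, and that the counts do not determine the cost.
\end{example}

The Exponential Time Hypothesis (ETH) has recently been refuted by slightly subexponential algorithms~\cite{OAI,SH26}, so we do not use it. We rely on the weaker \emph{Satisfiability Hypothesis} of Stearns and Hunt~\cite{SH90}, in the following form: for no $\gamma>0$ can \textsc{3-Sat} with $s$ clauses be decided in time $2^{O(s^{1-\gamma})}$. It is not affected by the refutation, and it is equivalent to the hypothesis known as Weak ETH~\cite{SH26}.

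\section{Related Work}

Gupta et al.~\cite{GJS} improved the algorithm of~\cite{FSTW} for \emph{diverse} knapsacks, where each voter counts only her best item. Garg et al.~\cite{GKM} gave pseudo-polynomial algorithms for Nash welfare over public goods with a constant number of agents. For Thiele rules, fixed-parameter tractability in $n$ is usually derived from programs with $2^n$ integer variables~\cite{BFNST}. Lassota and Sornat~\cite{LS} point out the large gap between the known algorithms and the single-exponential ETH bound of Sornat et al.~\cite{SVX}.

The closest algorithmic work concerns objectives that depend on $D$ linear forms of $m$ binary variables. Consider forms with coefficients in $\{0,1\}$. Dadush et al.~\cite{DLRV}, extending Hunkenschr\"oder et al.~\cite{HPW}, minimize a convex function of the forms in time $D^{O(D^2)}\poly(m)$. With $D=nd$ this handles unit costs. In the presence of an arbitrary linear cost, their bound has an additional factor $m^D$. Our Proposition~\ref{prop:select} has neither this factor nor the quadratic exponent. It contains the case in which the values of the forms are prescribed. The best published bound that we know for that case is $D^{O(D^2)}\poly(m)$~\cite{EW}; see~\cite{RW} for the question of improving it, and~\cite{KPW} for reductions from \textsc{3-Sat}.

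We use several known ideas. Our reduction takes its mirrored items and its pairs of opposed voters from the single-peaked hardness proof of~\cite{FSTW}, and combines them with the standard techniques of sorting and digit packing. Our algorithm branches on hyperplanes, as Lenstra's does~\cite{Len}. Lemma~\ref{lem:diss} is a pigeonhole argument familiar from~\cite{ES}. Lemma~\ref{lem:cover} is a variant of the covering lemmas of Ruzsa and Chang~\cite{TV}. We rebuild coordinates on the binary schedule of Bentley and Saxe~\cite{BS}. Additive combinatorics also drives recent algorithms for \textsc{Knapsack} and \textsc{Subset Sum}~\cite{CLMZ,JM}.

\section{Computing Fair Knapsacks for Few Voters}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Assume SH and let $\beta,\gamma>0$. Then \fknap{} with single-peaked profiles, unit costs, and unary utilities cannot be solved
\begin{enumerate}
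\item[(i)] in time $2^{O(n^{1+\beta-\gamma})}\poly(|I|)$ on instances with $d\le n^\beta$;
\item[(ii)] in time $2^{O((nd)^{1-\gamma})}\poly(|I|)$;
\item[(iii)] in time $2^{\poly(n)}\,|I|^{O(n^{1-\gamma})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from \textsc{Positive 1-in-3-Sat}: given $s$ triples of Boolean variables, decide whether some assignment makes exactly one entry of each triple true. The reduction from \textsc{3-Sat} to this problem has linear size~\cite{Sch}. Each pair of voters will check many equations at once. For different voters to use the same few values, the equations must follow only a few patterns, and we arrange this first.

\emph{Regular equations.} Number the occurrences of variables so that triple $t$ consists of $t$, $s+t$, and $2s+t$. Let $\pi$ be a permutation of $[3s]$ whose cycles are the sets of occurrences of the same variable. Fix an even $k=O(\log s)$ with $2^k>3s$. Binary radix sort gives a factorization $\pi=\pi_k\circ\dots\circ\pi_1$ in which the domain of each $\pi_i$ splits into two sets on which $\pi_i$ is increasing.

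Take $N=3sk$ Boolean variables $x_{i,o}$, for $i\in[k]$ and $o\in[3s]$, and identify row $k+1$ with row $1$. Impose
\[
x_{1,t}+x_{1,s+t}+x_{1,2s+t}=1\quad(t\in[s]),\qquad
x_{i,o}+x_{i+1,\pi_i(o)}=1\quad(i\in[k],\ o\in[3s]).
\]
Since $k$ is even, a first row extends to a solution of the equations on the right if and only if $x_{1,o}=x_{1,\pi(o)}$ for all $o$. So the system is solvable if and only if the formula is satisfiable. Rename the variables $x_1,\dots,x_N$, row by row.

\emph{Items.} Take the items $1,\dots,4N$, with unit costs, and the budget $2N$. For a knapsack $S$ let $r(i)=|S\cap[i]|$, with $r(0)=0$. Consider the equations
\[
r(2j)+r(4N-2j)=2N\quad(0\le j\le N),\qquad r(2j)+r(4N-2j+2)=2N+1\quad(j\in[N]).
\]
They hold if and only if $r(2j)=j$ for all $j\le 2N$, that is, if and only if $S$ contains exactly one item of each pair $\{2j-1,2j\}$. In that case, for $j\in[N]$, the number $r(2j-1)+r(4N-2j+2)-2N$ equals $1$ if $2j-1\in S$, and $0$ otherwise. Substitute this expression for $x_j$ in the system above. Then the formula is satisfiable if and only if some knapsack satisfies all our equations.

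The equations fall into at most $2k+3$ families: one for the triples, two for each $\pi_i$, and the two just displayed. A family is a sequence of at most $N+1$ equations $r(i_1)+\dots+r(i_p)=b$, with the same $p\le6$ and the same $b\le 6N+1$. Each index $i_l$ is monotone along the family. After ordering the terms, all values of $i_l$ are at most all values of $i_{l+1}$.

\emph{Voters.} Fix $e\in[N]$ and let $\Gamma=12N+1$. Cut each family into groups of $e$ consecutive equations, repeating its last equation if necessary. For a group whose $t$-th equation has the indices $i_{t,1},\dots,i_{t,p}$, define
\[
f(a)=\sum_{t=1}^e\Gamma^t\,\bigl|\{l\in[p]: a\le i_{t,l}\}\bigr|,\qquad F=b\sum_{t=1}^e\Gamma^t .
\]
For a knapsack $S$, both sides of every equation are smaller than $\Gamma$. Hence $f(S)=F$ if and only if $S$ satisfies the whole group. We add two voters for the group, with utilities
\[
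u^{\pm}(a)=\Gamma^{e+2}\pm\bigl(2Nf(a)-F\bigr)\ \ge 0 .
\]
As $u^+(S)+u^-(S)=2|S|\Gamma^{e+2}$, we have $(1+u^+(S))(1+u^-(S))\le(1+2N\Gamma^{e+2})^2$. Equality holds exactly when $|S|=2N$ and $f(S)=F$. Thus the optimal welfare is $(1+2N\Gamma^{e+2})^n$ if and only if the formula is satisfiable.

All utilities are monotone in $a$, so the profile is single-peaked. To count the values, list the pairs $(t,l)$ of a group by increasing $l$, and for fixed $l$ in the direction in which $i_{t,l}$ increases. This list is sorted by $i_{t,l}$, and it is the same for all groups of a family. Each $f(a)$ is the sum of the weights $\Gamma^t$ over a final segment of the list. Since $F$ also depends only on the family, the voters of one family use at most $2(6e+1)$ values in total. Altogether, in unary encoding,
\[
N/e\le n=O\bigl((N/e)\log N\bigr),\qquad d=O(e\log N),\qquad |I|=2^{O(e\log N)},\qquad N=O(s\log s).
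\]

\emph{The choice of $e$.} We may assume $\gamma<1$. For (i), choose a rational $0<\alpha<\beta/(1+\beta)$ with $(1-\alpha)(1+\beta-\gamma)<1$, and let $e=\lceil N^\alpha\rceil$. Then $d\le n^\beta$ for large $N$. Building and solving the instance would take time $2^{O(s^{1-\gamma'})}$ for some $\gamma'>0$, contrary to SH. Part (ii) follows from (i) with $\beta=1$. For (iii), let the first factor be $2^{O(n^C)}$ with $C\ge1$. Choose a rational $0<\alpha<1/C$ and let $e=\lceil N^{1-\alpha}\rceil$. The logarithm of the total time is $\tO(N^{\alpha C}+N^{1-\alpha\gamma})$, again contrary to SH.
\end{proof}

For utilities in $\{0,1\}$ and unrestricted profiles, SH already excludes time $2^{O(n^{1-\gamma})}\poly(|I|)$ by the set-packing reduction of~\cite{FSTW}, applied to independent sets in cubic graphs.

\subsection{A Nearly Matching Upper Bound}

\begin{theorem}\label{thm:upper}
\fknap{} can be solved deterministically in time $2^{\tO(nd)}\poly(|I|)$. Costs and utilities may be encoded in binary, and it suffices that each voter uses at most $d$ values.
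\end{theorem}

We derive this from an algorithm for an auxiliary problem.

\problemdef{Convex Selection}{A matrix $T\in\{0,1\}^{D\times m}$, costs $c$, a budget $B$, and a polyhedron $C\subseteq\R^D$. The polyhedron is defined by rational inequalities of polynomial length and is given by a polynomial-time separation algorithm.}{Decide whether there is a \emph{solution}: a vector $z\in\{0,1\}^m$ with $Tz\in C$ and $c\cdot z\le B$.}

\begin{proposition}\label{prop:select}
\csel{} can be solved deterministically in time $2^{\tO(D)}\poly(|I|)$.
\end{proposition}

A solution can then also be found. Go through the items, and delete each one whose deletion leaves a yes-instance. The remaining items form a solution.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give $T$ one row for each voter and each value that she uses, marking the items to which she assigns that value. Then $D\le nd$. If $z$ is the indicator vector of $S$, then $y_i=1+u_i(S)$ is an affine function of $Tz$.

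Let $\hat u=2+\max_iu_i(A)$ and $\eta=1/(8n\hat u^{2n})$. For $y\in[\hat u]$ let $L(y)$ be a rational number within $\eta$ of $\ln y$, computed by a fixed polynomial-time procedure. The second difference of $\ln$ at $y$ is at most $-1/y^2\le-4\eta$. So the piecewise linear extension of $L$ to $[1,\hat u]$ is concave.

Given $W\in[\hat u^n]$, choose a rational $\theta$ within $\eta$ of $\ln W-\hat u^{-n}/2$. For $W\ge2$ we have $\ln W-\ln(W-1)\ge\hat u^{-n}$. Hence $u_\fair(S)\ge W$ if and only if $\sum_iL(y_i)\ge\theta$. Together with $1\le y_i\le\hat u$, this inequality defines a polyhedron $C$. We separate a point from $C$ by using the linear pieces of $L$ at that point. Now apply Proposition~\ref{prop:select} and binary search on~$W$.
\end{proof}

A \emph{concave Thiele rule} takes utilities in $\{0,1\}$ and maximizes $\sum_iw(u_i(S))$, where $w(0),\dots,w(m)$ is a concave sequence of rationals. For PAV these are the harmonic numbers. Using $w$ in place of $L$ gives the following.

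\begin{corollary}
For every concave Thiele rule, with its weights in the input and with arbitrary costs, an optimal knapsack can be computed in time $2^{\tO(n)}\poly(|I|)$.
\end{corollary}

\subsection{Solving Convex Selection}

It remains to prove Proposition~\ref{prop:select}. We maintain a polytope of fractional solutions and branch on integer linear forms that take few values on it. The main task is to make only $\tO(D)$ such branchings, although there may be $2^D$ different columns. Items on which the polytope hardly varies are \emph{retired} and handled by dynamic programming. The other items offer many disjoint exchanges, which can absorb rounding errors at no expected cost. We show that a fractional point can be rounded as soon as a few linear forms are integral at it. These forms change as items retire, but all of them together have rank $\tO(D)$.

We use three classical tools.
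\begin{enumerate}
\item[(T1)] For rational polytopes with a known bound on the encoding length of their facets or vertices, exact separation and exact linear optimization are polynomial-time equivalent~\cite{GLS}.
\item[(T2)] Let $Q\subseteq\R^r$ be a nonempty polytope as in (T1). In time $r^{O(r)}$ times a polynomial, one can find an integer point of $Q$, or certify that its affine hull has none, or find $f\in\Z^r$ with $0<\max_Qf-\min_Qf\le\poly(r)$. This is the basic step of the algorithms of Lenstra and Kannan~\cite{Len,Kan,GLS}. One passes to the lattice in the affine hull, approximates $Q$ by an ellipsoid, computes a closest vector and a shortest dual vector, and applies transference~\cite{Ban}.
\item[(T3)] Given a rational equation $f\cdot y=b$ in $r$ variables and a number $N$, one can compute in polynomial time at most $r+1$ equations of length $\poly(r,\log N)$ that imply it and that hold for all its integer solutions with $\|y\|_1\le N$. This is the decomposition of Frank and Tardos~\cite{FT}, applied to $(f,-b)$.
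\end{enumerate}

By appending zero rows we may assume that $D$ exceeds a suitable absolute constant. We put
\[
h=D^2,\qquad K=\lceil\log h\rceil,\qquad \Lambda=h^{4K+8},\qquad R_\lambda=(h^9\Lambda)^{\lambda+1}\quad(-1\le\lambda\le K).
\]
Thus every quantity that we show to be $\tO(D)$ is smaller than $h$, and $R_K=2^{O(\log^3D)}$. Let $\tau_a$ be the column of item $a$. If a vector $y$ is indexed by items, or by copies of items, we write $Ty=\sum_ay_a\tau_a$. An integer vector with $Ty=0$ is a \emph{relation}. The \emph{length} of a vector is its $\ell_1$-norm.

\subsubsection*{Signed sums}

A \emph{signed sum} of a family of vectors is a linear combination with coefficients in $\{0,\pm1\}$. The family is \emph{dissociated} if its subset sums are pairwise different. We apply both terms to items through their columns.

\begin{lemma}\label{lem:diss}
A dissociated family in $\Z^t$ with entries of absolute value at most $\ell$ has $O(t\log(2t\ell))$ members. Every member of a family is a signed sum of any maximal dissociated subfamily.
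\end{lemma}
\begin{proof}
The size $k$ of a dissociated family satisfies $2^k\le(2k\ell+1)^t$. If adding a vector creates two equal subset sums, then exactly one of them uses the new vector.
\end{proof}

In particular, dissociated sets of items have size $O(D\log D)$. For $A'\subseteq A$, let $\langle A'\rangle_k$ be the set of all $Ty$ with $y\in\Z^{A'}$ of length at most $k$. For $0\le j\le h$ define
\[
\varphi_j(A')=\log\bigl|\langle A'\rangle_{(h-j)h}\bigr| .
\]
Then $0\le\varphi_j(A')=O(D\log D)$. This number weakly decreases when $A'$ shrinks or $j$ grows.

\begin{lemma}\label{lem:cover}
Let $0\le p<j\le h$ and $A''\subseteq A'$. There is a set $X\subseteq A'$ with $|X|\le\varphi_p(A')-\varphi_j(A'')$ such that, for each $a\in A'$, the column $\tau_a$ is a signed sum of $X$ plus a vector of $\langle A''\rangle_{2h^2}$.
\end{lemma}
\begin{proof}
Take a maximal $X\subseteq A'$ such that the $2^{|X|}$ sets $\sum_{a\in X'}\tau_a+\langle A''\rangle_{(h-j)h}$, for $X'\subseteq X$, are pairwise disjoint. Then $X$ is dissociated, so $|X|\le h$, and all these sets lie in $\langle A'\rangle_{(h-p)h}$. This bounds $|X|$. If we add an item $a\in A'\setminus X$, then two of the sets meet, and exactly one of the two uses $a$. This gives the representation of $\tau_a$.
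\end{proof}

All these sets of vectors lie in a box with $2^{\tO(D)}$ integer points. So they can be computed, together with the representations, in time $2^{\tO(D)}\poly(m)$.

\subsubsection*{Hubs and switches}

Each node of the search tree holds a polytope $P$. At the root,
\[
P=\{x\in[0,1]^A: Tx\in C,\ c\cdot x\le B\}.
\]
All items start \emph{live}. Some are later \emph{retired}, and they stay so. We will add only two kinds of constraints to $P$: linear equations, and constraints that involve retired items only. The equations will have rank $\tO(D)$ by Lemma~\ref{lem:rank}.

A set $Z\subseteq A$ is \emph{$\rho$-narrow} if there is a \emph{center} $z^\circ\in\{0,1\}^Z$ with $\|x_Z-z^\circ\|_1\le\rho$ for all $x\in P$. This property survives when $Z$ or $P$ shrinks, and the radii add up under unions. We always store a center. A \emph{switch} for an item $w$ is a nonzero vector $g\in\{0,\pm1\}^A$ that is supported on at most $h$ live items and has $Tg=\tau_w$.

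\begin{lemma}\label{lem:peel}
Let $P\neq\emptyset$, let the added equations have rank at most $h-D-2$, and let $R\geq 1$ be an integer. In time $2^{\tO(D)}\poly(|I|)$, plus $O(h)$ optimizations over $P$, one can find a dissociated set $H$ of live items with the following properties.
\begin{enumerate}
\item[(i)] Each $w\in H$ comes with $R$ switches of disjoint supports, and with a point $x^w\in P$ that equals $\frac12$ on these supports.
\item[(ii)] The live items that are not signed sums of $H$ form an $(R+2)h$-narrow set.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a point \emph{almost integral} if it has at most $h$ fractional live coordinates. Every linear objective has an almost integral maximizer in $P$. Indeed, take any maximizer $x$. Fix its retired coordinates, the values $Tx$ and $c\cdot x$, the added equations, and the objective value. Any vertex of this slice of the cube will do.

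Start with $H=\emptyset$, and let $Z$ be the set in (ii) for the current $H$. Take an almost integral $x\in P$ and round $x_Z$ to a vector $z^\circ\in\{0,1\}^Z$. The function $x'\mapsto\|x'_Z-z^\circ\|_1$ is affine on the cube. Let $x'$ be an almost integral maximizer. If the maximum is at most $(R+2)h$, we stop.

Otherwise there are more than $Rh$ items of $Z$ on which $x$ and $x'$ are integral and different. From these items remove, $R$ times in succession, a maximal dissociated subset. Some item $w$ remains. Its column is nonzero because $w\in Z$, and it is a signed sum of each removed subset. This gives the switches. Put $x^w=(x+x')/2$, add $w$ to $H$, and repeat. Since $w\in Z$, the set $H$ stays dissociated, so there are at most $h$ rounds.
\end{proof}

To \emph{probe} $P$ is to apply Lemma~\ref{lem:peel} with $R=h^2R_\lambda$, once for each \emph{level} $\lambda=0,\dots,K$. We obtain a set $H^\lambda$, whose members are the \emph{hubs} of level $\lambda$, and a set $Z^\lambda$ as in (ii), which is $h^4R_\lambda$-narrow. There are $\tO(D)$ hubs in total.

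\subsubsection*{Phases}

Each path of the search tree is divided into phases $j=0,1,\dots$. Phase $j$ has sets
\[
A_j^0\supseteq A_j^1\supseteq\dots\supseteq A_j^K,
\]
where $A^0_j$ is the set of live items. In phase $0$ they all equal $A$. The \emph{potential} of phase $j$ is $\Phi_j=\sum_{\lambda=0}^K\varphi_j(A_j^\lambda)$.

After a probe in phase $j$, let $\tilde A^\lambda=A_j^\lambda\setminus(Z^0\cup\dots\cup Z^\lambda)$. The probe is \emph{stable} if $\varphi_j(A_j^\lambda)-\varphi_{j+1}(\tilde A^\lambda)<1$ for all $\lambda$. In this case Lemma~\ref{lem:cover} holds for $\tilde A^\lambda\subseteq A_j^\lambda$ with $X=\emptyset$. The items of $\tilde A^\lambda$ are signed sums of $H^\lambda$, and therefore
\begin{equation}\label{eq:stable}
\tau_a\in\langle H^\lambda\rangle_{2h^3}\qquad\text{for all $\lambda$ and all $a\in A_j^\lambda$.}
\end{equation}

An unstable probe starts phase $j+1$, as follows. Let $\Delta_\lambda=\varphi_j(A_j^0)-\varphi_{j+1}(\tilde A^\lambda)\ge0$. There is a $\mu\in[K]$ with $\Delta_\mu\le2\Delta_{\mu-1}+1$, since otherwise $1+\Delta_K>2^K\ge h$. We set
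\[
A_{j+1}^\lambda=\tilde A^{\max(\lambda,\mu-1)}\qquad(0\le\lambda\le K),
\]
and we retire the items of $A_j^0\setminus A_{j+1}^0$ \emph{at level $\mu$}.

\begin{lemma}\label{lem:phases}
A path has $O(D\log^2D)$ phases. If phase $j+1$ starts by retiring items at level $\mu$, then
\begin{equation}\label{eq:charge}
\varphi_j(A_j^0)-\varphi_{j+1}(A_{j+1}^\mu)\le3(\Phi_j-\Phi_{j+1}).
\end{equation}
For each $\mu\in[K]$, the set $J^\mu$ of all items retired so far at level $\mu$ is $h^6R_{\mu-1}$-narrow.
\end{lemma}
\begin{proof}
No term of the potential ever increases, and an unstable probe decreases some term by at least $1$. As $\Phi_0=O(D\log^2D)$, the first claim follows. In particular, $j$ stays below $h$. The left side of~\eqref{eq:charge} is $\Delta_\mu$, and both $\Delta_{\mu-1}$ and $1$ are at most $\Phi_j-\Phi_{j+1}$.

For the last claim, let $Z^{\le\lambda}$ be the union of the sets $Z^0,\dots,Z^\lambda$ of all unstable probes so far. It is a union of at most $h^2$ sets that are $h^4R_\lambda$-narrow. By induction on $j$ we have $A_j^0\setminus A_j^\lambda\subseteq Z^{\le\lambda}$. Hence the items retired at level $\mu$, which form the set $A_j^0\setminus\tilde A^{\mu-1}$, lie in $Z^{\le\mu-1}$.
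\end{proof}

Thus the items retired at level $\mu$ vary by much less than $R_\mu$, so the switches of level $\mu$ are numerous enough to compensate for them. Inequality~\eqref{eq:charge} will bound the number of directions in which such compensation is not available.

\subsubsection*{Coordinates}

The \emph{generators} of phase $j$ are the pairs $(\lambda,a)$ with $a\in A_j^\lambda$. Such a pair has level $\lambda$ and counts as a copy of~$a$. Let $E_j$ be the set of generators. We construct a set $Y_j$ of further copies of items and an integer linear map $M_j\colon\R^A\to\R^{Y_j}\oplus\R^{E_j}$ with these properties.
\begin{enumerate}
\item[(M1)] $TM_jx=Tx$ for all $x$, and the columns of $M_j$ have length at most $h^{3K}$.
\item[(M2)] The column of a live item $a$ is the unit vector of $(0,a)$. The column of an item of $J^\mu$ is supported on $Y_j$ and on generators of level $\mu$.
\end{enumerate}
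We put $Y_0=\emptyset$, and (M2) then defines $M_0$. Updating the map in every phase would make its columns exponentially long. Instead, for $j\ge1$ we start from the phase $p=p(j)$ obtained by clearing the lowest nonzero bit of $j$. We define $\Theta_j\colon\R^{E_p}\to\R^{X_j}\oplus\R^{E_j}$ on the generators of phase $p$ as follows.
\begin{enumerate}
\item[(a)] If $a$ is still live, then $(0,a)$ is mapped to itself.
\item[(b)] For each $\lambda\ge1$, apply Lemma~\ref{lem:cover} to $A_j^\lambda\subseteq A_p^\lambda$. Map $(\lambda,a)$ to the resulting representation of $\tau_a$, using generators of level $\lambda$ for the part in $\langle A_j^\lambda\rangle_{2h^2}$.
\item[(c)] For each level $\mu$ at which items of $A_p^0$ have been retired, let $q+1$ be the first phase after $p$ that started by retiring items at this level. Apply Lemma~\ref{lem:cover} to $A_j^\mu\subseteq A_q^0$, with the indices $q<j$. For $a\in A_p^0\cap J^\mu\subseteq A_q^0$, map $(0,a)$ to the resulting representation, using generators of level $\mu$.
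\end{enumerate}
Here $X_j$ is the disjoint union of the sets $X$ from these applications. We let $Y_j$ be the disjoint union of $Y_p$ and $X_j$, and we put $M_j=(\mathrm{id}_{Y_p}\oplus\Theta_j)M_p$.

The columns of $\Theta_j$ have length at most $h+2h^2\le h^3$. The map $M_j$ involves $b(j)\le K$ such maps, where $b(j)$ is the number of nonzero bits of $j$. So (M1) and (M2) follow by induction.

The sets $X$ in (b) have total size at most $\Phi_p-\Phi_j$. By~\eqref{eq:charge}, the set for $\mu$ in (c) has size at most $3(\Phi_q-\Phi_{q+1})+\varphi_p(A_p^\mu)-\varphi_j(A_j^\mu)$, and different $\mu$ have different $q$. Hence
\begin{equation}\label{eq:X}
|X_j|\le5(\Phi_{p(j)}-\Phi_j)\qquad\text{and}\qquad|Y_j|\le5\Phi_0 .
\end{equation}

Let $\ell_j=h^{4b(j)+4}$. Let $N_j\subseteq\R^{E_j}$ be the real span of the relations on $E_j$ of length at most $\ell_j$. We also regard it as a subspace of $\R^{Y_j}\oplus\R^{E_j}$. By Lemma~\ref{lem:diss}, every generator is congruent modulo $N_j$ to a signed sum of $O(D\log D)$ fixed generators.

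Let the rows of a matrix $Q_j$ be a basis of the lattice of integer forms on $\R^{Y_j}\oplus\R^{E_j}$ that vanish on $N_j$. There are $\tO(D)$ rows. The kernel of $Q_j$ is $N_j$, and $Q_j$ maps the integer vectors onto the integer vectors. So the integer matrix $F_j=Q_jM_j$ satisfies
\begin{equation}\label{eq:integral}
F_jx\text{ is integral}\iff M_jx\in\Z^{Y_j\cup E_j}+N_j .
\end{equation}

We can compute $F_j$ in time $2^{\tO(D)}\poly(m)$. A linear form is maximized over the relations of length at most $\ell_j$ by dynamic programming over lengths and partial sums. Doing this for a basis of the forms that vanish on the relations found so far either yields a new independent relation or shows that we have spanned $N_j$. The Hermite normal form then gives $Q_j$, with encoding length $\poly(m,D)$.

\begin{lemma}\label{lem:rank}
The rows of all the matrices $F_j$ on one path span a space of dimension $O(D\log^5D)$.
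\end{lemma}
\begin{proof}
We bound the codimension of $\bigcap_j\ker F_j$. The matrix $F_0$ has $O(D\log D)$ rows. Let $j\ge1$ and $p=p(j)$. Since $\ker F_j=M_j^{-1}(N_j)$, the codimension of $\ker F_p\cap\ker F_j$ in $\ker F_p$ is at most that of $N'=N_p\cap\Theta_j^{-1}(N_j)$ in $N_p$.

Among the relations $y$ on $E_p$ of length at most $\ell_p$, choose a maximal family for which the $X_j$-parts of the vectors $\Theta_jy$ are dissociated. These parts have entries of absolute value at most $h^3\ell_p=2^{O(\log^2D)}$. By Lemma~\ref{lem:diss}, the family has $t=O(|X_j|\log^2D)<h$ members.

From any relation on $E_p$ of length at most $\ell_p$ we can subtract a signed sum of this family so that the image under $\Theta_j$ has zero $X_j$-part. That image is a relation on $E_j$ of length at most $(t+1)h^3\ell_p\le\ell_j$, so the difference lies in $N'$. Thus $N'$ has codimension at most $t$ in $N_p$, and phase $j$ adds at most $t$ to the total codimension.

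The intervals $(p(j),j]$ have at most $K$ different lengths, and intervals of the same length are disjoint. By~\eqref{eq:X}, $\sum_j|X_j|\le5K\Phi_0=O(D\log^3D)$, and the lemma follows.
\end{proof}

\subsubsection*{Rounding}

Write $M_j^Y$ and $M_j^E$ for the two parts of $M_j$, and let $J$ be the set of retired items. The rows of $M_j^Y$ lie in the row space of $F_j$. By (M2), they involve only items of $J$.

Suppose that $M_j^Y$ is constant on $P$. The \emph{hull constraint} of phase $j$ requires $x_J$ to be a convex combination of vectors $z\in\{0,1\}^J$ such that $M_j^Yz$ equals this constant and, for each $\mu$, the restriction $z_{J^\mu}$ is within distance $h^6R_{\mu-1}$ of the center of $J^\mu$. By Lemma~\ref{lem:phases}, every integer point of $P$ satisfies this constraint.

We can optimize over these vectors $z$ by dynamic programming over the items. We record the $K$ distances and the deviation of $M^Y_jz$ from its value at the centers. These are $\tO(D)$ integers of absolute value $2^{O(\log^3D)}$. By (T1), the hull constraint can therefore be separated in time $2^{\tO(D)}$ times a polynomial.

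\begin{lemma}\label{lem:round}
Suppose that $P$ includes the hull constraint of the current phase $j$, and that a probe of $P$ is stable. Let $\bar x$ be the average of the points $x^w$ over all hubs, or any point of $P$ if there are no hubs. If $F_jx$ is integral for some $x\in\frac12(\bar x+P)$, then the instance has a solution.
\end{lemma}
\begin{proof}
We construct a random $z\in\{0,1\}^A$ that always satisfies $Tz=Tx$ and has expected cost at most $c\cdot x$. As $x\in P$, some outcome is a solution. It need not lie in $P$.

Let $H$ be the disjoint union of the sets $H^\lambda$, so $|H|\le h$. For each hub of level $\lambda$ we keep $R_\lambda$ of its $h^2R_\lambda$ switches, in such a way that all kept switches have disjoint supports. This can be done greedily by increasing level, because earlier choices occupy at most $(h-1)hR_\lambda$ items. On the kept switches we have $\frac1{4h}\le x_a\le1-\frac1{4h}$.

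\emph{Hub coordinates.} By~\eqref{eq:stable}, there is an integer map $\Omega\colon\R^{E_j}\to\R^H$ with $T\Omega y=Ty$ that sends each generator of level $\lambda$ to a vector on $H^\lambda$ of length at most $2h^3$. Put $G=\Omega M_j^E$. Its columns have length at most $2h^{3K+3}\le\Lambda$, and by (M1),
\begin{equation}\label{eq:G}
TGy=Ty\qquad\text{whenever }M_j^Yy=0 .
\end{equation}
Let $N\subseteq\R^H$ be the span of the relations on $H$ of length at most $\Lambda$. Since $2h^3\ell_j\le\Lambda$, it contains $\Omega N_j$. So $Gx\in\Z^H+N$ by~\eqref{eq:integral}. Let $e_w$ be the unit vector of a hub $w$. For each switch $g$ of $w$, the vector $Gg-e_w$ is a relation by~\eqref{eq:G}, and its length is at most $2h^{3K+4}+1\le\Lambda$. So it also lies in $N$.

\emph{Step 1: making the point almost integral.} Consider a linear program with variables $\xi\in[0,1]^A$, where $\xi_J=x_J$ is fixed, and a variable $t_g\ge0$ for each kept switch. We minimize $c\cdot\xi$ subject to
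\[
\frac{t_g}2\le\xi_a\le1-\frac{t_g}2\quad(g_a\ne0),\qquad G\xi=Gx,\qquad
\sum_{g\text{ kept for }w}t_g=\frac{R_\lambda}{2h}\quad(w\in H^\lambda).
\]
The choice $\xi=x$ and $t_g=1/(2h)$ is feasible. Let $(\xi,t)$ be an optimal vertex. Then $c\cdot\xi\le c\cdot x$, and $T\xi=Tx$ by~\eqref{eq:G}.

Without its at most $2h$ equations, the feasible region is a product. It has one pyramid for each kept switch and one interval for each other live item. The vertices of a pyramid are its apex, where $t_g=1$ and all $\xi_a=\frac12$, and the points with $t_g=0$ and all $\xi_a$ integral. The point $(\xi,t)$ lies in a face of the product of dimension at most $2h$, so all but at most $2h$ factors are at a vertex.

Call a switch \emph{active} if its pyramid is at the apex. A hub $w\in H^\lambda$ has $\kappa_w\ge R_\lambda/(2h)-2h$ active switches. Outside $J$ and the active switches, $\xi$ has at most $2h^2$ fractional coordinates.

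\emph{Step 2: rounding everything except the active switches.} Round these at most $2h^2$ coordinates at random, preserving their means. Draw the coordinates in $J$ from the convex combination given by the hull constraint. This yields a random vector $\hat z$ with $\mathbb{E}\hat z=\xi$ and $M_j^Y(\xi-\hat z)=0$.

By (M2), the only retired items that affect the coordinate $w\in H^\lambda$ of $G$ are those of $J^\lambda$, and there are none for $\lambda=0$. Therefore
\begin{equation}\label{eq:error}
\bigl|(G(\xi-\hat z))_w\bigr|\le\Lambda\,(2h^2+2h^6R_{\lambda-1}).
\end{equation}

\emph{Step 3: absorbing the error.} Let $z^-=\hat z-\frac12\sum_{g\text{ active}}g$. This is a $0/1$ vector, and it remains one if we add any set of active switches. We would like the numbers of switches added for the hubs to be given by $\nu^\circ=\kappa/2+G(\xi-\hat z)$. Writing $w(g)$ for the hub of $g$, we have
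\[
\nu^\circ=Gx-Gz^--\frac12\sum_{g\text{ active}}\bigl(Gg-e_{w(g)}\bigr)\ \in\ \Z^H+N .
\]
The space $N$ has a basis of at most $h$ relations of length at most $\Lambda$. Write $\nu^\circ$ as an integer vector plus a combination of this basis, and round each coefficient up or down at random, preserving its mean. We get $\nu\in\Z^H$ with $T\nu=T\nu^\circ$ and $\mathbb{E}\nu=\mathbb{E}\nu^\circ=\kappa/2$. By~\eqref{eq:error}, for $w\in H^\lambda$,
\[
|\nu_w-\kappa_w/2|\le\Lambda\,(h+2h^2+2h^6R_{\lambda-1})\le h^7\Lambda R_{\lambda-1}=R_\lambda/h^2\le\kappa_w/2 .
\]
So $0\le\nu_w\le\kappa_w$. Obtain $z$ from $z^-$ by adding, for each hub $w$, a uniformly random set of $\nu_w$ of its active switches. By~\eqref{eq:G},
\[
Tz=T\hat z+T(\nu-\kappa/2)=T\hat z+TG(\xi-\hat z)=T\xi=Tx .
\]
Each active switch is added with probability $\mathbb{E}\nu_w/\kappa_w=\frac12$. Hence $\mathbb{E}z=\mathbb{E}\hat z=\xi$, and the expected cost is $c\cdot\xi\le c\cdot x$.
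\end{proof}

Randomness was used only to prove that a solution exists. We can now state the search itself.

\begin{proof}[Proof of Proposition~\ref{prop:select}]
At a node in phase $j$ we proceed as follows. To \emph{branch} on an integer form is to create one child for each integer value that the form takes on $P$, and to add the corresponding equation there.
\begin{enumerate}
\item If $P$ is empty, abandon the node.
\item If some row of $M_j^Y$ is not constant on $P$, branch on it.
\item If the hull constraint of phase $j$ has not been added yet, add it and return to step 1.
\item Probe $P$. If the probe is unstable, start the next phase and return to step 1.
\item Apply (T2) to $F_j\bigl(\frac12(\bar x+P)\bigr)$, with $\bar x$ as in Lemma~\ref{lem:round}. If it finds an integer point, accept. If the affine hull has none, abandon the node. Otherwise branch on $x\mapsto f\cdot F_jx$.
\end{enumerate}
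We reject if no node accepts.

\emph{Correctness.} Acceptance is correct by Lemma~\ref{lem:round}. Conversely, all solutions lie in the polytope of the root. A solution in $P$ satisfies the hull constraint, and it passes to a child whenever we branch. It also prevents the node from being abandoned, because $F_j$ is an integer matrix and $\frac12(\bar x+P)$ has the same affine hull as $P$.

\emph{Size of the tree.} We branch only on forms that lie in the row space of the current $F_j$ and are not constant on $P$. Each branching therefore raises the rank of the added equations. By Lemma~\ref{lem:rank}, this rank is $O(D\log^5D)$. This bounds the depth and gives the hypothesis of Lemma~\ref{lem:peel}. A branching in step 2 has $2^{O(\log^3D)}$ children, by (M1), (M2), and Lemma~\ref{lem:phases}. A branching in step 5 has $\poly(D)$ children, since a form varies on $P$ twice as much as on $\frac12(\bar x+P)$. Hence the tree has $2^{O(D\log^8D)}$ nodes.

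\emph{Time per node.} To keep the numbers short, we replace each equation $f\cdot y=b$ from step 5, where $y=F_jx$, by the equations of (T3). For the bound in (T3) we take the sum of the absolute values of the entries of $F_j$. No solution is lost. The new equations imply the old one, their forms lie in the row space of $F_j$, and their length is $\poly(m,D)$ at every depth. So $P$ is always described by inequalities of polynomial length, and by (T1) we can optimize over it in time $2^{\tO(D)}\poly(|I|)$. The same bound holds for (T2), as $F_j$ has $\tO(D)$ rows. Finally, a node returns to step 1 at most twice per phase.
\end{proof}

\section{Conclusion}

Under the Satisfiability Hypothesis, the best possible dependence of a fair knapsack algorithm on $n$ voters and $d$ utility values is $2^{(nd)^{1\pm o(1)}}$. The lower bound needs only unit costs and single-peaked preferences, while the upper bound allows arbitrary costs and preferences.

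The polylogarithmic factor in our exponent is large, and we make no claim that the algorithm is practical. We do not know whether time $(nd)^{O(nd)}\poly(|I|)$ is achievable. Our algorithm also uses exponential space, and it would be interesting to know whether this can be avoided.

\end{document}
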